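# Perturbed optimization with a continuum of optimality constraints: square root expansions without second-order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader makes a decision, and each member of a continuum of followers responds optimally up to a tolerance $u$, in the way the leader prefers. We assume compact and continuously varying decision sets, a bounded density of types with bounded support, smooth payoffs, and a twist condition. We prove that the optimal value satisfies $v(u)=v(0)+c\sqrt u+o(\sqrt u)$, and we compute $c\ge0$ from the Alexandrov Hessian of the followers' value function. No multipliers, second-order sufficient condition, convexity or uniqueness of the optimal decision are required. The method gives the exact square root term of the revenue gained by relaxing incentive compatibility, both for one buyer of several goods and for single-item auctions with independent values and continuous positive densities. This term may vanish. For one buyer, with positive revenue and a one-sided Lipschitz density, we show that the gain is at least of order $u^{2/3}$ and that a concave program determines it up to $O(u^{2/3})$. For one good we find the first term of the gain for every continuous density on $[0,1]$, and we prove a conjecture of Balseiro, Besbes and Castro.

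**Key words.** sensitivity analysis, square root expansion, nonexistence of multipliers, bilevel optimization, approximate incentive compatibility

**AMS subject classifications.** 49K40, 90C31, 90C34, 91B03

## 1. Introduction

We study the optimal value $v(u)$, as $u\downarrow0$, of parametric problems of the form

$$(P_u)\qquad \max_{x,\,z(\cdot)}\Big\{\int\pi(x,\theta,z(\theta))\,d\mu(\theta):\ z(\theta)\in Z(x),\ \ b(\theta,z(\theta))\ge \max_{\zeta\in Z(x)}b(\theta,\zeta)-u\ \text{ for all }\theta\Big\}.$$

A leader selects $x$, which makes a set $Z(x)$ of actions available. A follower of type $\theta\in\mathbb R^n$ has utility $b(\theta,\cdot)$ and accepts any action that is optimal up to $u$. The distribution $\mu$ of types has a density. The basic example is the sale of $n$ goods to one buyer under approximate incentive compatibility:

$$(M_u)\qquad \max_{y(\cdot),\,t(\cdot)}\Big\{\int t\,d\mu:\ y(\theta)\in Q,\ \ \theta\cdot y(\theta)-t(\theta)\ge\max\{0,\ \theta\cdot y(\theta')-t(\theta')-u\}\ \text{ for all }\theta,\theta'\Big\}.$$

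Here $y$ is the allocation, $t$ is the payment, and typically $Q=[0,1]^n$.

Square root expansions are characteristic of problems without Lagrange multipliers. For constraints $G(x,u)\in K$ in Banach spaces, Bonnans and Cominetti [3, Thm. 4.6] proved that $v(u)=v(0)+\sqrt u\,v(\hat D)+o(\sqrt u)$, where $(\hat D)$ has a linear cost and quadratic constraints. Their main hypotheses are a directional constraint qualification, a coercivity condition on $G''$, and the absence of any contribution from the curvature of $K$. When the curvature does contribute, their upper and lower estimates are separated by a gap. Later work [4, 5] closes such gaps for second-order regular sets, still under second-order sufficient conditions.

Problem $(M_u)$ shows what this leaves open. As usual for optimality constraints [17], Robinson's condition fails at $u=0$, while its directional version holds (see the appendix). But the data are affine, so $G''=0$, and the subproblem of [3] that ignores curvature has value zero or infinity. A square root term can come only from the curvature of a cone of nonnegative functions, at solutions that may be nonunique and discontinuous.

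For such problems only convergence and orders of magnitude seem to be known. Convergence of relaxed bilevel programs is studied, for instance, in [10]. A rounding argument attributed to Nisan [2] gives $v(u)-v(0)=O(\sqrt u)$ for $(M_u)$, and it extends to auctions [7]. The sharpest results that we know are those of Balseiro, Besbes and Castro [1]. They treat one good and a revenue curve that behaves like a power $\alpha>1$ near its unique maximizer. They prove

$$c\,u^{\alpha/(2\alpha-1)}\le v(u)-v(0)\le C\,u^{\alpha/(2\alpha-1)}\log(1/u),\tag{1.1}$$

and conjecture that the logarithm can be removed.

Our main results are Theorems 3.3, 4.2 and 4.4. The first holds for $(P_u)$ with a bounded density, under the compactness, continuity and twist assumptions of §2. It states that

$$v(u)=v(0)+\sqrt u\,\max_{x\in S}\int\sqrt{2\,q_x\cdot H_xq_x}\;d\mu+o(\sqrt u).\tag{1.2}$$

Here $S$ is the set of optimal decisions at $u=0$, $q_x$ is the leader's marginal payoff, and $H_x$ is obtained from the Alexandrov Hessian of the followers' value function. Thus there is no gap, although no second-order condition is imposed at either level. The theorem also identifies the limits of approximate solutions. Theorem 3.5 gives the corresponding formula for single-item auctions.

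The other two results concern $(M_u)$, where the coefficient in (1.2) is often zero. Theorem 4.2 assumes $v(0)>0$ and a one-sided Lipschitz condition on the density. In every dimension, it reduces $(M_u)$ to a concave program with error $O(u^{2/3})$, and it shows that the gain is never of smaller order than $u^{2/3}$. Theorem 4.4 treats one good, when the slope of the revenue curve tends to zero at its maximizers. It gives the exact first term, and in particular removes the logarithm from (1.1). For several goods, when the gain has exactly the order $u^{2/3}$, we do not determine the constant.

For a fixed convex function and a fixed point, the square root behavior of approximate subdifferentials is classical; see Hiriart-Urruty and Seeger [9]. That limit is not uniform in the function, which here is the unknown of the problem. Our main observation is that one half of it survives, in the sense of distributions, when the function varies with $u$. This parallels two facts about affine surface area: its expression through floating bodies [15] and its upper semicontinuity [11].

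Section 2 describes the feasible set at the scale $\sqrt u$. Section 3 proves (1.2) and applies it, and §4 treats gains of smaller order. The appendix relates $(M_u)$ to $(P_u)$ and to the setting of [3].

## 2. The feasible set at the square root scale

Let $\Theta\subset\mathbb R^n$ be an open ball centered at the origin, and let $\mu$ be a probability on $\Theta$ with bounded density $\rho$. Decisions $x$ and actions $z$ range over compact metric spaces $X$ and $Z$, and the maps $z(\cdot):\Theta\to Z$ are Borel. The symbols $\nabla b$ and $\nabla^2b$ denote derivatives with respect to $\theta$. We assume throughout:

**(H1)** The sets $Z(x)\subset Z$ are nonempty, compact, and continuous in $x$ for the Hausdorff distance.

**(H2)** The maps $b,\nabla b,\nabla^2b$ are continuous on $\mathbb R^n\times Z$. For all $x$ and $\theta$, the map $z\mapsto(b(\theta,z),\nabla b(\theta,z))$ is one-to-one on $Z(x)$.

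**(H3)** $\pi(x,\theta,z)=L(x,\theta,b(\theta,z),\nabla b(\theta,z))$, where $L$ and its partial derivatives in the last two arguments are continuous on $X\times\mathbb R^n\times\mathbb R\times\mathbb R^n$.

The injectivity in (H2) is the twist condition of screening theory [12].

*Example.* Suppose that the follower maximizes $\theta\cdot y-\psi(x,y)$ over a nonempty compact set $Y(x)\subset\mathbb R^n$, with $\psi$ and $Y$ merely continuous. Suppose that the leader receives $f(x,\theta,y)$, with $f$ and $\nabla_yf$ continuous. Then (H1)–(H3) hold with $z=(y,t)$, $b=\theta\cdot y-t$ and $Z(x)=\{(y,\psi(x,y)):y\in Y(x)\}$.

Set
$$U_x(\theta):=\max_{z\in Z(x)}b(\theta,z).$$
We call $z\in Z(x)$ a *$u$-response* of $\theta$ if $b(\theta,z)\ge U_x(\theta)-u$. The function $U_x(\theta)$ is continuous in $(x,\theta)$. On bounded sets it is Lipschitz and semiconvex in $\theta$, uniformly in $x$.

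We use Alexandrov's theorem in the following form [16, Thm. 14.25]. For almost every $\theta$, the function $U_x$ has a second-order Taylor expansion at $\theta$, with matrix $D^2U_x(\theta)$, and all subgradients at $\theta+h$ equal $\nabla U_x(\theta)+D^2U_x(\theta)h+o(|h|)$. We call such points *regular*. Moreover, the distributional Hessian of $U_x$ is a measure whose absolutely continuous part has density $D^2U_x$.

At a regular point every $0$-response satisfies $(b,\nabla b)=(U_x,\nabla U_x)$. By (H2) there is only one, denoted $z_x(\theta)$. Compactness then gives:

**(P)** Let $x_k\to x$, $u_k\to0$ and $\theta_k\to\theta$, with $\theta$ regular for $U_x$. If $z_k\in Z(x_k)$ is a $u_k$-response of $\theta_k$, then $z_k\to z_x(\theta)$.

In particular $\nabla U_{x_k}\to\nabla U_x$ almost everywhere. Define
$$H_x(\theta):=D^2U_x(\theta)-\nabla^2b(\theta,z_x(\theta)).$$
This matrix is integrable on $\Theta$. It is positive semidefinite, because $U_x-b(\cdot,z_x(\theta))$ is minimal at $\theta$.

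To a feasible point $(x,z(\cdot))$ of $(P_u)$, $u>0$, we associate its *displacement*
$$d(\theta):=\frac{\nabla b(\theta,z(\theta))-\nabla U_x(\theta)}{\sqrt u}.$$
In the example, $\sqrt u\,d(\theta)$ is the difference between the chosen $y$ and the optimal one. The first lemma supplies the bound that is usually obtained from a second-order sufficient condition.

**LEMMA 2.1.** *There is $C$ such that, for $0<u\le1$, the displacement of every feasible point of $(P_u)$ satisfies*
$$|\{\theta\in\Theta:|d(\theta)|>\ell\}|\le C\ell^{-2}\qquad\text{for all }\ell>0.$$
*In particular, displacements are bounded in $L^p(\Theta)$ for each $1\le p<2$.*

*Proof.* Choose a nonnegative $\chi\in C_c^\infty(\mathbb R^n)$ equal to $1$ on $\Theta$, and a ball $B$ containing all points within distance $1$ of its support. Choose $\kappa$ such that all functions $b(\cdot,z)+\frac\kappa2|\cdot|^2$ are convex on $B$. Put $V:=U_x+\frac\kappa2|\cdot|^2$. For $|h|\le1$ and almost every $\theta\in\Theta$,
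$$V(\theta+h)\ge V(\theta)-u+h\cdot(\nabla V(\theta)+\sqrt u\,d(\theta)),\qquad V(\theta-h)\ge V(\theta)-h\cdot\nabla V(\theta).$$
Writing $\delta_hV:=V(\cdot+h)+V(\cdot-h)-2V$ and adding, we get
$$\sqrt u\,h\cdot d\le u+\delta_hV.$$
Since $\delta_hV\ge0$ on the support of $\chi$,
$$\int_\Theta\delta_hV\le\int\chi\,\delta_hV=\int V\,\delta_h\chi\le C|h|^2.$$
For $\ell\ge2$ take $h=\pm(2\sqrt u/\ell)e_i$. Where $\pm d_i>\ell$ we have $\delta_hV>u$, so this set has measure at most $4C\ell^{-2}$. Sum over the coordinates and signs. Small values of $\ell$ are covered by enlarging $C$. □

The next lemma identifies the constraint that remains in the limit. The decision $x_k$ may converge arbitrarily slowly.

**LEMMA 2.2.** *Let $u_k\downarrow0$, and let $(x_k,z_k(\cdot))$ be feasible for $(P_{u_k})$, with displacement $d_k$. Suppose that $x_k\to x$ and that $d_k\rightharpoonup d$ weakly in $L^{3/2}(\Theta)$. Then*
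$$d(\theta)\,d(\theta)^{\mathsf T}\preceq2H_x(\theta)\qquad\text{for almost every }\theta\in\Theta.\tag{2.1}$$

*Proof.* Fix $e\in\mathbb R^n$, and write $s=\sqrt{u_k}$ and $U_k=U_{x_k}$. We have $U_k(\theta+se)\ge b(\theta+se,z_k(\theta))$ and $b(\theta,z_k(\theta))\ge U_k(\theta)-s^2$. Taylor's formula for $b$ gives
$$e\cdot d_k(\theta)+\tfrac12e\cdot\nabla^2b(\theta,z_k(\theta))e\le1+\frac{U_k(\theta+se)-U_k(\theta)-se\cdot\nabla U_k(\theta)}{s^2}+o(1),$$
with $o(1)$ uniform in $\theta$. Multiply by a nonnegative $\chi\in C_c^\infty(\Theta)$ and integrate. The fraction contributes
$$\int U_k(\theta)\,\frac{\chi(\theta-se)-\chi(\theta)+se\cdot\nabla\chi(\theta)}{s^2}\,d\theta\ \longrightarrow\ \frac12\int U_x\,\partial_{ee}\chi .$$
On the left we use weak convergence, property (P) and dominated convergence. We obtain
$$e\cdot d+\tfrac12e\cdot\nabla^2b(\cdot,z_x)e\le1+\tfrac12\partial_{ee}U_x$$
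as an inequality between measures. Taking absolutely continuous parts yields
$$e\cdot d\le1+\tfrac12e\cdot H_xe\qquad\text{a.e.}$$
Outside one null set this holds for all rational $e$, hence for all $e$. Replacing $e$ by its real multiples gives $(e\cdot d)^2\le2\,e\cdot H_xe$, which is (2.1). □

Conversely, the ellipsoid (2.1) is filled by letting each follower imitate a nearby type. These deformations of the type space replace the additive paths $x_0+\sqrt u\,d+uw$ of [3].

**LEMMA 2.3.** *Let $\theta$ be regular for $U_x$, let $e\in\mathbb R^n$, and let $z_s\in Z(x)$ be a $0$-response of $\theta+se$. As $s\downarrow0$,*
$$\nabla b(\theta,z_s)=\nabla U_x(\theta)+sH_x(\theta)e+o(s),\qquad b(\theta,z_s)=U_x(\theta)-\tfrac12s^2\,e\cdot H_x(\theta)e+o(s^2).$$

*Proof.* We have $b(\theta+se,z_s)=U_x(\theta+se)$, and $\nabla b(\theta+se,z_s)$ is a subgradient of $U_x$ at $\theta+se$. By regularity,
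$$b(\theta+se,z_s)=U_x(\theta)+se\cdot\nabla U_x(\theta)+\tfrac12s^2e\cdot D^2U_x(\theta)e+o(s^2),$$
$$\nabla b(\theta+se,z_s)=\nabla U_x(\theta)+sD^2U_x(\theta)e+o(s).$$
Now expand $b(\cdot,z_s)$ and its gradient from $\theta+se$ back to $\theta$. By (P), the Hessian on this segment is $\nabla^2b(\theta,z_x(\theta))+o(1)$. Both formulas follow. □

## 3. Perturbation analysis at the square root order

By (P), the function
$$J(x):=\int L(x,\theta,U_x(\theta),\nabla U_x(\theta))\,d\mu$$
is continuous. Thus $v(0)=\max_XJ$, and the set $S$ of maximizers is nonempty and compact. Let $q_x(\theta)$ be the gradient of $L$ in its last argument, evaluated at $(x,\theta,U_x(\theta),\nabla U_x(\theta))$. Lemma 2.2 leads to the subproblem

$$(D)\qquad\max_{x,\,d(\cdot)}\Big\{\int q_x\cdot d\;d\mu:\ x\in S,\ \ dd^{\mathsf T}\preceq2H_x\ \text{a.e.}\Big\}.$$

For fixed $x$ the maximization is pointwise, and its value is
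$$A(x):=\int\sqrt{2\,q_x\cdot H_xq_x}\;d\mu<\infty.$$
An optimal $d$ is characterized by
$$d=\frac{\sqrt2\,H_xq_x}{\sqrt{q_x\cdot H_xq_x}}\qquad\mu\text{-a.e. on }\{q_x\cdot H_xq_x>0\}.\tag{3.1}$$

### 3.1. Lower estimate of the value

**PROPOSITION 3.1.** *For every $x\in X$ there are feasible points $(x,z_u(\cdot))$ of $(P_u)$ with*
$$\int\pi(x,\theta,z_u(\theta))\,d\mu\ge J(x)+\sqrt u\,A(x)+o(\sqrt u).$$

*Proof.* By the measurable maximum theorem, there is a Borel map $z_u$ such that $z_u(\theta)$ maximizes $\pi(x,\theta,\cdot)$ over the $u$-responses of $\theta$. At regular points put
$$G_u(\theta):=u^{-1/2}\big[\pi(x,\theta,z_u(\theta))-\pi(x,\theta,z_x(\theta))\big]\ge0.$$
Let $e\cdot H_x(\theta)e<2$. For small $s=\sqrt u$, the action $z_s$ of Lemma 2.3 is a $u$-response of $\theta$. By (H3),
$$\liminf_{u\downarrow0}G_u(\theta)\ge q_x(\theta)\cdot H_x(\theta)e.$$
The supremum over these $e$ is $(2q_x\cdot H_xq_x)^{1/2}$. Fatou's lemma concludes the proof. □

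### 3.2. Upper estimate and expansion of solutions

**PROPOSITION 3.2.** *In the situation of Lemma 2.2,*
$$\int\pi(x_k,\theta,z_k(\theta))\,d\mu=J(x_k)+\sqrt{u_k}\int q_x\cdot d\;d\mu+o(\sqrt{u_k}),\qquad\int q_x\cdot d\;d\mu\le A(x).$$

*Proof.* Replacing the argument $b(\theta,z_k(\theta))$ of $L$ by $U_{x_k}(\theta)$ causes a uniform error $O(u_k)$. Hence, almost everywhere,
$$\pi(x_k,\theta,z_k(\theta))=L(x_k,\theta,U_{x_k},\nabla U_{x_k})+\sqrt{u_k}\;q_k\cdot d_k+O(u_k).$$
Here $q_k(\theta)$ is the average of the gradient of $L(x_k,\theta,U_{x_k}(\theta),\cdot)$ over the segment from $\nabla U_{x_k}(\theta)$ to $\nabla b(\theta,z_k(\theta))$. The $q_k$ are uniformly bounded and converge almost everywhere to $q_x$, by (P). Therefore $\rho q_k\to\rho q_x$ in $L^3$, and we may pass to the limit in $\int q_k\cdot d_k\,d\mu$. The inequality follows from (2.1). □

We can now state the main result of this section. A family of feasible points $(x_u,z_u(\cdot))$ of $(P_u)$ is an *$o(\sqrt u)$-optimal path* if its payoff is $v(u)+o(\sqrt u)$.

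**THEOREM 3.3.** *Assume that $X$ and $Z$ are compact, that $\mu$ has a bounded density on $\Theta$, and that* (H1)–(H3) *hold. Then:*

(a) *The function $A$ attains its maximum on $S$, and*
$$v(u)=v(0)+\sqrt u\,\max_{x\in S}A(x)+o(\sqrt u).$$

(b) *Let $(x_u,z_u(\cdot))$ be an $o(\sqrt u)$-optimal path, with displacements $d_u$. Every sequence $u_k\downarrow0$ has a subsequence along which $x_u\to x$ and $d_u\rightharpoonup d$ in $L^{3/2}(\Theta)$. Every such limit solves $(D)$. Thus $x$ maximizes $A$ on $S$, and $d$ satisfies (3.1).*

(c) *If $x$ maximizes $A$ on $S$, there is an $o(\sqrt u)$-optimal path with $x_u\equiv x$.*

*Proof.* Such paths exist because $v(u)$ is finite. Take one, together with a sequence $u_k\downarrow0$. Lemma 2.1 and the compactness of $X$ provide the subsequence. Along it, Proposition 3.2 gives
$$0\le\frac{v(u_k)-v(0)}{\sqrt{u_k}}=\frac{J(x_{u_k})-v(0)}{\sqrt{u_k}}+\int q_x\cdot d\;d\mu+o(1).$$
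Since $J\le v(0)$, this forces $J(x_{u_k})\to v(0)$, so $x\in S$. With Proposition 3.1 we obtain
$$\sup_SA\le\liminf_k\frac{v(u_k)-v(0)}{\sqrt{u_k}}\le\limsup_k\frac{v(u_k)-v(0)}{\sqrt{u_k}}\le\int q_x\cdot d\;d\mu\le A(x).$$
All these terms are therefore equal. As the original sequence was arbitrary, (a) and (b) follow. Part (c) follows from (a) and Proposition 3.1. □

*Remark.* Some assumption on $\mu$ is necessary. In the example of §2, take $Y=[-1,1]$, $\psi=|y|^m$ with $m>2$, and $f=y$. If $\mu$ is the Dirac mass at $0$, then $v(u)=u^{1/m}$ for $u\le1$.

### 3.3. Selling mechanisms and auctions

In $(M_u)$ we assume that $Q\subset\mathbb R^n_+$ is compact and convex, with $0\in Q$. The types range over a Borel set $\Theta_0\subset\Theta\cap\mathbb R^n_+$ with $\mu(\Theta_0)=1$.

Let $\mathcal U$ be the set of convex functions $U:\mathbb R^n\to\mathbb R_+$ with $U(0)=0$ and all subgradients in $Q$. For $U\in\mathcal U$, write
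$$\partial_uU(\theta):=\{y:\ U(\theta')\ge U(\theta)+y\cdot(\theta'-\theta)-u\ \text{ for all }\theta'\in\mathbb R^n\},$$
$$J(U):=\int(\theta\cdot\nabla U-U)\,d\mu,\qquad A(U):=\int\sqrt{2\,\theta\cdot D^2U\,\theta}\;d\mu .$$
The unperturbed problem is the classical one of maximizing $J$ over $\mathcal U$ [6, 14]. By Lemma 5.2, the value of $(M_u)$ differs by at most $u$ from that of a problem $(P_u)$ with $q_x(\theta)=\theta$ and $H_x=D^2U_x$. Theorem 3.3 gives the following.

**COROLLARY 3.4.** *For $(M_u)$ with a bounded density,*
$$v(u)=v(0)+\sqrt u\,\max\{A(U):U\in\mathcal U,\ J(U)=v(0)\}+o(\sqrt u).$$

Thus the order given by the rounding argument is attained exactly when some optimal mechanism has $\theta\cdot D^2U\,\theta>0$ on a set of positive probability. This happens, for example, for two goods with independent Beta$(1,2)$ values. The optimal allocation found in [6] equals $(2/(4-5\theta_1)^2,\,1)$ on a region with nonempty interior. If instead every optimal mechanism has a finite menu, the gain is $o(\sqrt u)$.

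The lemmas of §2 also apply when the followers are coupled. Consider one item and $N$ bidders with independent values in $[0,1]$. Assume that the densities $\rho_i$ are continuous and positive on $[0,1]$, with distribution functions $F_i$. Put $\bar F_i:=1-F_i$ and $R_i(\theta):=\theta\bar F_i(\theta)$.

Let $\mathcal Y$ be the set of interim allocations $y=(y_1,\dots,y_N)$, where $y_i(\theta)$ is the probability, under some allocation rule, that bidder $i$ wins when reporting $\theta$. The set $\mathcal Y$ is closed in $L^1$, by weak-* compactness of the allocation rules. With $y$ it contains every $\tilde y$ such that $0\le\tilde y\le y$.

Now let $v(u)$ be the supremum of $\sum_i\int t_i\rho_i$ over $y\in\mathcal Y$ and payments $t_i$ such that each $(y_i,t_i)$ satisfies the constraints of $(M_u)$ with $Q=[0,1]$. Let $S$ be the set of optimal interim allocations at $u=0$. These are the $\xi\in\mathcal Y$ with nondecreasing components and $-\sum_i\int R_i'\xi_i=v(0)$.

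**THEOREM 3.5.** *For the single-item auction just described,*
$$v(u)=v(0)+\sqrt u\,\max_{\xi\in S}\sum_{i=1}^N\int_0^1\bar F_i\sqrt{2\xi_i'}\;d\theta+o(\sqrt u),$$
*where $\xi_i'$ is the almost everywhere derivative.*

*Proof. Upper estimate.* Let $\hat R_i$ be the least concave majorant of $R_i\circ F_i^{-1}$, composed with $F_i$. The function $\Gamma_i:=\hat R_i-R_i$ is Lipschitz, nonnegative, and zero at $0$ and $1$. Myerson's theorem [13] states that
$$v(0)=\max_{y\in\mathcal Y}\Big(-\sum_i\int\hat R_i'\,y_i\Big).$$
For a feasible mechanism, Lemma 5.1(ii) gives $U_i\in\mathcal U$ with $y_i\in\partial_uU_i$ and $t_i\le\theta y_i-U_i+u$. We have $\int U_i\rho_i=\int\bar F_iU_i'$ and $\theta\rho_i=\bar F_i+\Gamma_i'-\hat R_i'$. Hence the revenue is at most
$$Nu-\sum_i\int\hat R_i'y_i+\sum_i\int\Gamma_i'U_i'+\sum_i\int(\bar F_i+\Gamma_i')(y_i-U_i').\tag{3.2}$$
The second term is at most $v(0)$, and $\int\Gamma_i'U_i'=-\int\Gamma_i\,dU_i'\le0$.

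Take mechanisms that are optimal up to $u_k$, where $u_k\downarrow0$. By Lemmas 5.2, 2.1 and 2.2, along a subsequence $U_i'$ and $y_i$ converge in $L^1$ to a nondecreasing $\xi_i$, and
$$(y_i-U_i')/\sqrt{u_k}\rightharpoonup d_i,\qquad|d_i|\le\sqrt{2\xi_i'}.$$
Passing to the limit in (3.2) shows that $\xi\in S$ and $\int\Gamma_i\,d\xi_i=0$. So $\Gamma_i=0$, and hence $\Gamma_i'=0$, almost everywhere on $\{\xi_i'>0\}$. Consequently (3.2) is at most
$$v(0)+\sqrt{u_k}\sum_i\int\bar F_i\sqrt{2\xi_i'}+o(\sqrt{u_k}).$$

*Lower estimate.* Take any $\xi\in S$. We treat each bidder separately and drop the index. Let $\tau\in C_c^1(0,1)$ be nonnegative, and let $s=\sqrt u$ be small. The function $\xi_s(\theta):=\xi(\theta-s\tau(\theta))$ is nondecreasing and at most $\xi$. Extend it by $0$ to the left of $[0,1]$ and by $\xi(1)$ to the right. Set
$$U_s(\theta):=\int_0^\theta\xi_s,\qquad y_s(\theta):=\min\{\xi(\theta),\ \max\partial_uU_s(\theta)\}.$$
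Then $\xi_s\le y_s\le\xi$ and $y_s\in\partial_uU_s$. By Lemma 5.1(i), the payments $\theta y_s-U_s$ define a feasible mechanism. The revenue from this bidder is
$$-\int R'\xi+\int\bar F\,(\xi-\xi_s)-\int\theta\rho\,(\xi-y_s).\tag{3.3}$$

Let $\xi$ be differentiable at $\theta$. Then $\xi(\theta)-\xi_s(\theta)=s\tau\xi'+o(s)$. Also $\xi_s(\theta+se)=\xi_s(\theta)+se\xi'+o(s)$, uniformly for bounded $e$. It follows that $\xi_s(\theta+se)\in\partial_uU_s(\theta)$ for small $s$ whenever $e^2\xi'<2$. Therefore
$$\liminf_{s\downarrow0}\frac{y_s-\xi_s}{s}\ge\min\{\tau\xi',\sqrt{2\xi'}\}\qquad\text{a.e.}$$
Fubini's theorem gives $s^{-1}\int(\xi-\xi_s)\to\int\tau\,d\xi$. By Fatou's lemma, the last two terms of (3.3), divided by $s$, have lower limit at least
$$\int\bar F\tau\xi'-\|\rho\|_\infty\Big[\int\tau\,d\xi-\int\min\{\tau\xi',\sqrt{2\xi'}\}\Big].$$
Let $\tau_*=\sqrt{2/\xi'}$ where $\xi$ has a finite positive derivative, and $\tau_*=0$ elsewhere. The singular part of $d\xi$ does not charge the first set, so $\int\tau_*\,d\xi=\int\sqrt{2\xi'}<\infty$. Letting $\tau\to\tau_*$ in $L^1((0,1),d\xi)$, the bracket tends to $0$ and the first integral tends to $\int\bar F\sqrt{2\xi'}$.

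The two estimates combine as in Theorem 3.3, and they also show that the maximum is attained. □

For two uniform bidders, $\xi_i(\theta)=\theta$ above $1/2$ and $\xi_i=0$ below. Hence
$$v(u)=\tfrac5{12}+\tfrac14\sqrt{2u}+o(\sqrt u).$$

## 4. Perturbation analysis below the square root order

We return to $(M_u)$, with $0<u\le1$. If $A$ vanishes at every optimal $U$, the seller must give up some revenue in order to create curvature. The estimates of this section account for that trade-off, and they remain valid when $A$ does not vanish.

For $U\in\mathcal U$ define, almost everywhere,
$$g^U(\theta):=\max_{y\in\partial_uU(\theta)}\theta\cdot(y-\nabla U(\theta)),\qquad a^U(\theta):=\sqrt{2u\;\theta\cdot D^2U(\theta)\theta}.$$
The formula for the support function of an approximate subdifferential [8, Ch. XI] reads
$$g^U(\theta)=\inf_{s>0}\frac{U(\theta+s\theta)-U(\theta)-s\,\theta\cdot\nabla U(\theta)+u}{s}.\tag{4.1}$$
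By Lemma 5.1,
$$0\le v(u)-\sup_{U\in\mathcal U}\Big\{J(U)+\int g^U\,d\mu\Big\}\le u.\tag{4.2}$$

### 4.1. Several goods

Replacing $g^U$ by $a^U$ gives the concave program
$$W(u):=\sup_{U\in\mathcal U}\{J(U)+\sqrt u\,A(U)\}.$$
We compare it with $(M_u)$ under the following radial Lipschitz condition, in which $\rho$ is extended by zero:

$$(RL)\qquad\rho(\lambda\theta)\le\rho(\theta)+C(\lambda-1)\quad\text{for all }\theta\in\mathbb R^n,\ \lambda\ge1.$$

It holds for every Lipschitz density on a compact convex set containing the origin, such as $[0,1]^n$. In this subsection, $c$ and $C$ denote positive constants that depend only on the data of the problem.

Multiplying all prices by $\lambda>0$, as in the rounding argument, turns $U\in\mathcal U$ into $U^\lambda(\theta):=\lambda U(\theta/\lambda)$, again in $\mathcal U$. We choose $\lambda$ at random. For $0<w\le1/4$, let $\lambda$ have the density
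$$k(\lambda)=c_w\,\lambda^{-3/2}\min\{\lambda,1/\lambda\}^{1/w}.$$
Then $\log\lambda$ has density $c_we^{-r/2-|r|/w}$. It follows that
$$\mathbb E\lambda=1,\qquad\mathbb E(\lambda-1)^2\le Cw^2,\qquad\lambda k(\lambda)\le c_w\le\frac1{2w}.\tag{4.3}$$
Set $\bar U:=\mathbb E\,U^\lambda\in\mathcal U$.

**LEMMA 4.1.** *Assume $(RL)$, and let $U\in\mathcal U$.*

(a) *For $\theta\in\Theta$, the function $\bar\varphi(r):=\bar U(r\theta)$ is $C^2$ on $(0,\infty)$. With $h(\theta):=\bar\varphi''(1)$,*
$$h\le C/w,\qquad h\,e^{-2|\log r|/w}\le\bar\varphi''(r)\le h\,e^{2|\log r|/w}.$$

(b) $J(\bar U)\ge J(U)-Cw^2$.

(c) *For $j=g$ and for $j=a$, $\ \int j^{\bar U}d\mu\ge\int j^U d\mu-C\sqrt{uw}$.*

(d) $|g^{\bar U}-a^{\bar U}|\le9u/w$ *almost everywhere.*

*Proof.* (a) For $r\ge0$, write
$$\varphi(r):=U(r\theta)=\varphi'(0+)\,r+\int_{(0,\infty)}(r-p)_+\,\nu(dp),$$
where $\nu\ge0$ has mass at most $|\theta|\operatorname{diam}Q$. Then
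$$\bar\varphi(r)=\varphi'(0+)\,r+\int\mathbb E(r-\lambda p)_+\,\nu(dp),\qquad\bar\varphi''(r)=\int k(r/p)\,p^{-1}\,\nu(dp).$$
Use (4.3), and note that $\log k$ is a Lipschitz function of $\log\lambda$ with constant $2/w$.

(b) The function $r\mapsto\mathbb E(r-\lambda p)_+-(r-p)_+$ is nonnegative, with integral $\frac12p^2\,\mathbb E(\lambda-1)^2$. Let $r_0$ be the radius of $\Theta$. If $p>2r_0$, this function is at most $r_0\,\mathbb P(\lambda<1/2)\le Cw^2$ on $[0,r_0]$. So its integral over $[0,r_0]$ is at most $Cw^2$ for every $p$. In polar coordinates we conclude that $V:=\bar U-U$ satisfies $V\ge0$ and $\int_\Theta V\le Cw^2$. By $(RL)$,
$$\int\theta\cdot\nabla V\,d\mu=\lim_{\sigma\downarrow1}\int V(\theta)\,\frac{\rho(\theta)-\sigma^n\rho(\sigma\theta)}{\sigma-1}\,d\theta\ge-C\int_\Theta V.$$
Since $J$ is linear, (b) follows.

(c) As $\mathbb E\lambda=1$, the numerator of (4.1) for $\bar U$ at $\theta$ is the expectation of $\lambda$ times the numerator for $U$ at $\theta/\lambda$. This proves
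$$j^{\bar U}(\theta)\ge\mathbb E\big[\lambda\,j^U(\theta/\lambda)\big]\qquad\text{a.e.}\tag{4.4}$$
for $j=g$. For $j=a$, remove $u$ from the same identity, divide by $s^2/2$, and let $s\downarrow0$. Fatou's lemma, followed by Jensen's inequality for the probability $\lambda\,d\mathbb P$, gives (4.4) again.

With $\rho_\lambda(\theta):=\lambda^{n+1}\rho(\lambda\theta)$, we deduce that
$$\int j^{\bar U}d\mu\ge\mathbb E\Big[\mathbf 1_{\{|\lambda-1|\le1/2\}}\int j^U\rho_\lambda\,d\theta\Big].$$
For $|\lambda-1|\le1/2$, the function $\rho_\lambda-\rho$ is bounded and vanishes outside $2\Theta$. Its $L^1$ norm is at most $C|\lambda-1|$. Indeed, for $\lambda\ge1$ condition $(RL)$ bounds the positive part of $\rho(\lambda\,\cdot)-\rho$, whose integral is $\lambda^{-n}-1$. The case $\lambda<1$ follows by a change of variables.

Moreover,
$$|\{\theta\in2\Theta:j^U(\theta)>\ell\}|\le Cu/\ell^2.$$
For $g$ this is Lemma 2.1 on the ball $2\Theta$. For $a$ it follows from the uniform bound on $\int_{2\Theta}\operatorname{tr}D^2U$. Hence $\int j^Ud\mu\le C\sqrt u$, and
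$$\int j^U|\rho_\lambda-\rho|\le C\int_0^\infty\min\{|\lambda-1|,\,u/\ell^2\}\,d\ell\le C\sqrt{u|\lambda-1|}.$$
Taking expectations and using (4.3) proves (c).

(d) Put $D(s):=\bar\varphi(1+s)-\bar\varphi(1)-s\bar\varphi'(1)$. Then $D(s)/s$ is nondecreasing, and by (a),
$$\tfrac12hs^2e^{-2s/w}\le D(s)\le\tfrac12hs^2e^{2s/w}.\tag{4.5}$$
Let $s_0:=\sqrt{2u/h}\in(0,\infty]$, so that $a^{\bar U}=2u/s_0$.

If $s_0>w$, then $a^{\bar U}\le2u/w$, and the choice $s=w$ in (4.1) gives $0\le g^{\bar U}\le(e^2+1)u/w$.

If $s_0\le w$, the choice $s=s_0$ gives $g^{\bar U}\le a^{\bar U}+7u/w$. On the other hand, $(D(s)+u)/s\ge e^{-4s_0/w}a^{\bar U}$ for all $s$. This follows from (4.5) when $s\le2s_0$, and from $D(s)/s\ge D(2s_0)/(2s_0)$ otherwise. Thus $g^{\bar U}\ge a^{\bar U}-8u/w$. □

**THEOREM 4.2.** *Consider $(M_u)$ with a bounded density satisfying $(RL)$, and assume $v(0)>0$. For small $u$,*
$$|v(u)-W(u)|\le Cu^{2/3},\qquad\min\{v(u),W(u)\}\ge v(0)+cu^{2/3}.$$
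*Hence $v(u)-v(0)$ and $W(u)-v(0)$ have the same order. Their ratio tends to $1$ if either of them, divided by $u^{2/3}$, tends to infinity.*

*Proof.* By Lemma 4.1(b)–(d), for every $U\in\mathcal U$,
$$J(U)+\int g^Ud\mu\le J(\bar U)+\int a^{\bar U}d\mu+C\big(w^2+\sqrt{uw}+u/w\big).$$
The same holds with $g$ and $a$ exchanged. Taking $w=u^{1/3}$ and using (4.2) proves the first estimate.

For the second, let $U$ maximize $J$. The payment under $\bar U$ is $P(\theta):=\bar\varphi'(1)-\bar\varphi(1)$, and the payment under $\bar U^{1+w}$ is $(1+w)P(\theta/(1+w))$. By Lemma 4.1(a),
$$P(\theta)-P\Big(\frac\theta{1+w}\Big)=\int_{1/(1+w)}^1r\,\bar\varphi''(r)\,dr\le e^2w\,h(\theta).$$
Therefore
$$v(0)\ge J(\bar U^{1+w})\ge(1+w)\Big(v(0)-Cw^2-e^2w\int h\,d\mu\Big).$$
As $v(0)>0$, this implies $\int h\,d\mu\ge c$ for small $w$.

Suppose $u\le w$, and put $s_1:=\sqrt{uw}\le w$. Since $h\le C/w$, we have $a^{\bar U}\ge cs_1h$. We also have $g^{\bar U}\ge cs_1h$. Indeed, $u/s\ge s_1/w\ge cs_1h$ for $s\le s_1$, while $D(s)/s\ge\frac12e^{-2}s_1h$ for $s\ge s_1$. Hence
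$$\min\{v(u),W(u)\}\ge v(0)-Cw^2+c\sqrt{uw}.$$
Take $w=\varepsilon u^{1/3}$, with $\varepsilon>0$ small and fixed. □

### 4.2. One good

Let $n=1$ and $Q=\Theta_0=[0,1]$, with $\rho$ bounded. Let $F$ be the distribution function. For $p\ge0$ put
$$\bar F:=1-F,\qquad R(p):=p\bar F(p),\qquad\Delta(p):=\max R-R(p).$$
If $U\in\mathcal U$ and $\nu$ is the restriction of $U''$ to $(0,\infty)$, then $\nu$ has mass at most $1$ and $J(U)=\int R\,d\nu$. In particular $v(0)=\max R>0$. In place of $(RL)$ we assume

$$(F)\qquad\operatorname{ess\,sup}\{|R'(p)|:\Delta(p)\le\delta\}\to0\quad\text{as }\delta\downarrow0.$$

The maximizers of $R$ lie in $(0,1)$, so $(F)$ holds whenever $\rho$ is continuous on $[0,1]$. No assumption is made on the number of maximizers. Define
$$\omega(u):=\min_{\eta>0}\Big\{\eta+\frac u2\int_0^1\frac{\bar F^2}{\Delta+\eta}\,dp\Big\}.\tag{4.6}$$
The function $\Delta$ is Lipschitz and vanishes at a point where $\bar F>0$. So the integral tends to infinity as $\eta\downarrow0$. Consequently the minimum is attained, and $\omega(u)/u\to\infty$. Also $\omega(u)\le\sqrt{2u}$.

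The length
$$\tau_\eta(p):=\frac{2(\Delta(p)+\eta)}{\bar F(p)}\in(0,\infty]$$
will be, asymptotically, the distance between a type and the type that it imitates. The next lemma says that it varies slowly on its own scale.

**LEMMA 4.3.** *Assume $(F)$, and let $0<\varepsilon<1/2$. There is $\delta>0$ such that, if $0<\eta\le\delta$ and $\Delta(\theta)\le\delta$, then for $|p-\theta|\le2\tau_\eta(\theta)$,*
$$\Big|\frac{\tau_\eta(p)}{\tau_\eta(\theta)}-1\Big|\le\varepsilon,\qquad\Big|\frac{p\rho(p)}{\bar F(\theta)}-1\Big|\le\varepsilon,$$
*the second inequality holding for almost every $p$. Also $|p\rho(p)/\bar F(p)-1|\le\varepsilon$ almost everywhere on $\{\Delta\le\delta\}$.*

*Proof.* Where $\Delta\le v(0)/2$ we have $\bar F\ge v(0)/2$. Thus $\tau_\eta(\theta)=O(\delta)$, and $\Delta=O(\delta)$ on the interval considered. By $(F)$, both $R'$ and
$$\tau_\eta'=-2R'/\bar F+2(\Delta+\eta)\rho/\bar F^2$$
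tend to zero uniformly there as $\delta\downarrow0$. The function $\bar F$ varies by $O(\delta)$ on this interval, and $p\rho(p)=\bar F(p)-R'(p)$ almost everywhere. The three estimates follow. □

The proof of the next theorem tests the incentive constraints along one curve of pairs of types. This is the idea of the path-based relaxation in [1].

**THEOREM 4.4.** *For one good, with a bounded density on $[0,1]$ satisfying $(F)$,*
$$v(u)=v(0)+(1+o(1))\,\omega(u).$$

*Proof.* Fix $\varepsilon$ and $\delta$ as in Lemma 4.3, and put $\gamma:=(1-\varepsilon)/(1+\varepsilon)$. Let $\eta$ be the minimizer in (4.6). For small $u$ we have $\eta\le\sqrt{2u}\le\delta$. Write $\tau=\tau_\eta$ and $I:=u\int_0^1\bar F/\tau$, so that $\omega(u)=\eta+I$. Below, $O(u)$ may depend on $\varepsilon$.

*Upper estimate.* Choose $s_0>0$ with $s_0(\|\rho\|_\infty+\|R'\|_\infty)\le\delta/2$, and let $s(\theta):=\min\{\gamma\tau(\theta),s_0\}$. For $U\in\mathcal U$ and $y\in\partial_uU(\theta)$, testing at $\theta+s(\theta)$ gives, for almost every $\theta$,
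$$y-U'(\theta)\le\frac u{s(\theta)}+\int_{p>\theta}\Big(1-\frac{p-\theta}{s(\theta)}\Big)_+\nu(dp).$$
Therefore
$$J(U)+\int g^Ud\mu\le\int(R+K)\,d\nu+u\int_0^1\frac{\theta\rho}{s}\,d\theta,\tag{4.7}$$
where
$$K(p):=\int_0^p\theta\rho(\theta)\Big(1-\frac{p-\theta}{s(\theta)}\Big)_+d\theta .$$

We claim that $K\le\Delta+\eta$. If $\Delta(p)\ge\delta/2$, this follows from $K\le s_0\|\rho\|_\infty$. Suppose that $\Delta(p)<\delta/2$. Every $\theta$ contributing to $K(p)$ satisfies $\Delta(\theta)\le\delta$ and $p-\theta\le s(\theta)\le\tau(\theta)$. Lemma 4.3, applied first at $\theta$ and then at $p$, gives for almost all such $\theta$
$$s(\theta)\le\frac{\gamma\,\tau(p)}{1-\varepsilon}=\frac{\tau(p)}{1+\varepsilon},\qquad\theta\rho(\theta)\le(1+\varepsilon)\bar F(p).$$
Hence $K(p)\le\frac12\bar F(p)\tau(p)=\Delta(p)+\eta$, as claimed.

The first term on the right of (4.7) is thus at most $v(0)+\eta$. In the second term, the points where $\Delta>\delta$ or $s=s_0$ contribute $O(u)$. The remaining points contribute at most $(1+\varepsilon)I/\gamma$. By (4.2),
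$$v(u)-v(0)\le\frac{1+\varepsilon}\gamma\,\omega(u)+O(u).$$

*Lower estimate.* Let $k:=2u/\tau^2$ on $[0,1]$. The optimality condition for $\eta$ in (4.6) is $\int k=1$. So $U(\theta):=\int(\theta-p)_+k(p)\,dp$ belongs to $\mathcal U$. Since $\int(\Delta+\eta)k=I$,
$$J(U)=v(0)+\eta-I.$$
For $\Delta(\theta)\le\delta$, let $s:=(1-\varepsilon)\tau(\theta)$ and $y:=U'(\theta+s)$. By Lemma 4.3,
$$U(\theta)-U(\theta+s)+sy=\int_\theta^{\theta+s}(p-\theta)k(p)\,dp\le u.$$
Thus $y\in\partial_uU(\theta)$. The same lemma gives, for almost all such $\theta$,
$$\theta\rho(\theta)\,(y-U'(\theta))\ge2\gamma^2u\,\bar F(\theta)/\tau(\theta).$$
Integrating, $\int g^Ud\mu\ge2\gamma^2I-O(u)$. By (4.2),
$$v(u)-v(0)\ge\eta+(2\gamma^2-1)I-O(u)\ge(2\gamma^2-1)\,\omega(u)-O(u).$$
Since $u=o(\omega(u))$, we conclude by letting $u\downarrow0$ and then $\varepsilon\downarrow0$. □

**COROLLARY 4.5.** *Under the assumptions of Theorem 4.4, suppose that $R$ has a unique maximizer $p_*$, and let $\alpha>1$.*

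(a) *If $\Delta(p)$ lies between two positive multiples of $|p-p_*|^\alpha$ near $p_*$, then for small $u$ the gain $v(u)-v(0)$ lies between two positive multiples of $u^{\alpha/(2\alpha-1)}$.*

(b) *If $\Delta(p)\sim\kappa|p-p_*|^\alpha$ with $\kappa>0$, then*
$$v(u)-v(0)\sim\frac{2\alpha-1}{\alpha-1}\left(\frac{(\alpha-1)\,\pi\,\bar F(p_*)^2}{\alpha^2\sin(\pi/\alpha)\,\kappa^{1/\alpha}}\;u\right)^{\alpha/(2\alpha-1)}.$$

*Proof.* In case (b), the substitution $p=p_*+(\eta/\kappa)^{1/\alpha}r$ gives, as $\eta\downarrow0$,
$$\frac12\int_0^1\frac{\bar F^2}{\Delta+\eta}\,dp\sim\bar F(p_*)^2\,\kappa^{-1/\alpha}\,\frac{\pi/\alpha}{\sin(\pi/\alpha)}\;\eta^{-\beta},\qquad\beta:=1-\frac1\alpha.$$
The minimum of $\eta+B\eta^{-\beta}$ is $(1+1/\beta)(\beta B)^{1/(1+\beta)}$. This proves (b). In case (a), the same computation gives two-sided bounds. □

The assumptions of [1, Thm. 1] include a bounded density and a unique maximizer near which $(p_*-p)R'(p)$ is comparable to $|p-p_*|^\alpha$. After rescaling the support, they imply $(F)$ and the hypothesis of (a). This proves the conjecture stated after that theorem. For the uniform distribution on $[0,1]$, part (b) reads
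$$v(u)=\frac14+3\Big(\frac{\pi u}{16}\Big)^{2/3}+o(u^{2/3}).$$

## 5. Appendix: Mechanisms, menus and the constraint qualification

We keep the assumptions of §3.3 on $(M_u)$ and take $0\le u\le1$. Each $U\in\mathcal U$ is bounded above by the support function of $Q$, so $\partial_uU(\theta)\subset Q$.

**LEMMA 5.1.** (i) *If $U\in\mathcal U$ and $y$ is a Borel selection of $\partial_uU$, then $(y,\ \theta\cdot y-U)$ is feasible for $(M_u)$.*

(ii) *If $(y,t)$ is feasible for $(M_u)$, there is $U\in\mathcal U$ with $y\in\partial_uU$ and $t\le\theta\cdot y-U+u$ on $\Theta_0$.*

*Proof.* (i) Type $\theta$ receives utility $U(\theta)\ge0$. By reporting $\theta'$ it would receive
$$U(\theta')+y(\theta')\cdot(\theta-\theta')\le U(\theta)+u.$$

(ii) The constraints bound the oscillation of $t$. Put $\tilde t:=t-\min\{0,\inf t\}\ge0$ and
$$U(\theta):=\max\Big\{0,\ \sup_{\theta'\in\Theta_0}\big[\theta\cdot y(\theta')-\tilde t(\theta')\big]\Big\}.$$
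Then $U\in\mathcal U$. For $\theta\in\Theta_0$ the inner supremum is nonnegative. This follows from the constraints if $\tilde t=t$, and otherwise from $\inf\tilde t=0$ and $\theta\cdot y(\theta')\ge0$. Hence $\theta\cdot y(\theta)-\tilde t(\theta)\ge U(\theta)-u$, which gives both assertions. □

To place $(M_u)$ in the framework of §2, let $T:=1+\sup_{\Theta\times Q}\theta\cdot y$ and $Z:=Q\times[0,T]$. Let $X$ be the set of compact subsets of $Z$ that contain $(0,0)$; it is compact for the Hausdorff distance. Put
$$Z(x):=x,\qquad b(\theta,(y,t)):=\theta\cdot y-t,\qquad\pi:=t=\theta\cdot\nabla b-b.$$
Then (H1)–(H3) hold.

**LEMMA 5.2.** *For these data, the functions $U_x$ and the elements of $\mathcal U$ have the same restrictions to $\Theta$. Every Borel selection $y$ of $\partial_uU$ on $\Theta$, with $U\in\mathcal U$, is the allocation of a feasible point of $(P_u)$ with $U_x=U$ on $\Theta$. The values of $(P_u)$ and $(M_u)$ differ by at most $u$.*

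*Proof.* Clearly $U_x\in\mathcal U$. Each $u$-response $(y,t)$ of $\theta$ satisfies $y\in\partial_uU_x(\theta)$ and $t\le\theta\cdot y-U_x(\theta)+u$.

Conversely, let $U\in\mathcal U$ have conjugate $U^*$, and set $x:=\{(y,t)\in Z:t\ge U^*(y)\}\in X$. If $\theta\in\Theta$ and $y\in\partial_uU(\theta)$, then $t:=U^*(y)$ lies in $[0,T]$ and
$$U(\theta)-u\le\theta\cdot y-t\le U(\theta).$$
The case $u=0$ shows that $U_x=U$ on $\Theta$. Hence $(y,t)$ is a $u$-response, with $t\ge\theta\cdot y-U(\theta)$. So the value of $(P_u)$ satisfies (4.2), as does that of $(M_u)$. □

*Remark.* Suppose that $Q$ has an interior point $\bar y$. In spaces of bounded Borel functions with the supremum norm, the constraints of $(M_u)$ have the form $G(y,t,u)\in K$, with $G$ affine and $K$ closed and convex. At $u=1$, the constant mechanism $(\bar y,-1)$ satisfies all constraints with a uniform margin. So the directional qualification $(DCQ)$ of [3] holds at every feasible point of $(M_0)$. Robinson's condition fails, because the incentive constraints with $\theta'=\theta$ vanish identically at $u=0$. By convexity, a Lagrange multiplier would imply $v(u)\le v(0)+Cu$. Under the assumptions of Theorem 4.2, therefore, $(M_0)$ has no Lagrange multiplier in this formulation.
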